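# Contiguous Balanced Partitioning of Arbitrary Graphs with Provable Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a connected $n$-vertex graph with vertex weights and edge costs, a districting is a partition of the vertices into connected parts of similar weight with a small cut. Approximation algorithms for general graphs have so far given up either the connectivity of the parts or the guarantee on the cut. We obtain both, at a constant-factor loss in balance. Suppose the graph has a partition into $k$ connected parts with weights in $[L,U]$ and cut cost $\mathrm{OPT}$. For every fixed $\varepsilon>0$, our randomized polynomial-time algorithm finds a partition into at most $k$ connected parts with weights in $[L/2,(3+\varepsilon)U]$ and cut cost $O(\log^4 n)\,\mathrm{OPT}$. If only the upper bound on the weights is required, it finds exactly $k$ parts. We also show that, unless $\mathrm P=\mathrm{NP}$, a constant-factor loss in balance and a logarithmic loss in the cut are both unavoidable.

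## 1 Introduction

Dividing a vertex-weighted graph $G=(V,E)$ into $k$ parts is the common model behind police beats, fire territories, voting districts and domain decomposition. A partition is usually judged by three criteria:

1. *Contiguity:* every part induces a connected subgraph.
2. *Balance:* the parts have similar total weights.
3. *Compactness:* the edges between different parts have small total cost.

Hettle, Zhu, Gupta and Xie [15] observed that the approximation algorithms for balance and compactness do not guarantee contiguity. They obtained all three criteria on unweighted rectangular grids by striping. For weighted graphs they optimize over the partitions consistent with a given Hamiltonian path, which gives no bound against the best contiguous partition. We ask whether all three criteria can be approximated on an arbitrary weighted graph.

The existing algorithms cannot simply be repaired afterwards. Replacing each part by its components creates too many parts. Merging these components again fails when many of them touch only a few hubs. In fact, contiguity can multiply the optimal cut by an arbitrarily large factor (Section 4), so it has to be built into the relaxation.

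### 1.1 Problem Formulation

The input is a connected graph $G=(V,E)$ with $n$ vertices, nonnegative integer weights $w(v)$, positive integer costs $c(e)$, and integers $k\ge2$, $U\ge 1$ and $0\le L\le U$. All numbers are written in binary. We put $W=w(V)$ and write $\delta(S)$ for the total cost of the edges leaving $S$. The problem is to choose a partition $V_1,\dots,V_k$ of $V$ that solves

$$
\begin{aligned}
\text{(Partition)}\qquad \text{minimize}\quad & \tfrac12\textstyle\sum_i\delta(V_i) &&\text{(compactness)}\\
\text{subject to}\quad & G[V_i]\text{ is nonempty and connected for all } i, &&\text{(contiguity)}\\
& L\le w(V_i)\le U\text{ for all } i. &&\text{(balance)}
\end{aligned}
$$

We assume that the instance is feasible and denote its optimum by $\mathrm{OPT}$. The two-sided balance condition of [15] is the case in which $L$ and $U$ are close to $W/k$. Their one-sided condition is the case $L=0$.

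### 1.2 Contributions

To our knowledge, we give the first approximation algorithm for general graphs that controls balance and compactness and guarantees contiguity.

(i) For fixed $\varepsilon>0$, we find at most $k$ connected parts with weights in $[L/2,(3+\varepsilon)U]$ and cut $O(\log^4 n)\,\mathrm{OPT}$ (Theorem 1). We do not assume planarity, bounded degree, Hamiltonicity or small vertex weights.

(ii) Under one-sided balance, we find exactly $k$ connected parts of weight at most $(3+\varepsilon)U$, with the same guarantee on the cut (Corollary 2). Up to $\varepsilon$, this matches the factor $3$ that Casel et al. [5] obtain with no guarantee on the cut.

(iii) We show that an $\Omega(\log n)$ loss in the cut is necessary under every constant relaxation of balance, unless $\mathrm P=\mathrm{NP}$ (Theorem 3).

We do not obtain exactly $k$ parts and the lower bound on the weights simultaneously.

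Section 2 discusses related work. Section 3 gives the algorithm, and Section 4 gives the hardness results. Two proofs are in Appendix A.

## 2 Related Work

| Work | Setting | Largest part | Cut | Contiguous |
|---|---|---|---|---|
| Andreev and Räcke [1] | general | $1+\varepsilon$ | polylogarithmic | no |
| Feldmann and Foschini [13] | general | $1+\varepsilon$ | $O(\log n)$ | no |
| Krauthgamer, Naor and Schwartz [16] | general | $2$ | $O(\sqrt{\log n\log k})$ | no |
| Hettle et al. [15] | unweighted rectangular grids | $1$ | $O(1)$ | yes |
| Casel et al. [5] | general | $3$ | none | yes |
| **This work** | **general** | $3+\varepsilon$ | $O(\log^4 n)$ | **yes** |

*Table 1. Multiplicative guarantees of polynomial-time algorithms, for fixed $\varepsilon$.*

Without contiguity, balanced partitioning is well studied [1, 13, 16], and planar bisection has a bicriteria approximation scheme [14]. Without compactness, one obtains the balanced connected partition problem [5, 12].

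Less is known when all three criteria are present. Striping [7, 15] achieves exact balance on unweighted rectangles, where it remains stronger than our general bound. Cohen-Addad, Klein and Marx [8] study the exact complexity of the planar problem. Validi and Buchanan [20] solve it by integer programming, and Davies et al. [9] give a spectral heuristic. Recent approximation algorithms for packing districts [6, 10] may leave vertices uncovered and do not minimize the cut.

Our proof builds on several earlier ideas. We use Räcke's decomposition trees [17], as do Feldmann and Foschini [13], and the budgeted Steiner tree algorithm of Bateni, Hajiaghayi and Liaghat [4]. Computing a fractional cover by multiplicative weights and then sampling from it is the approach of Bansal et al. [3] to min-max partitioning. Our last step adapts the method of Casel et al. [5], which combines a crown decomposition with a flow. The new ingredients are a relaxation of contiguity that can be solved with almost no loss in vertex congestion, and a proof that a small sample from it suffices for the crown method.

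## 3 A Contiguous Partitioning Algorithm

**Theorem 1.** *Fix $\varepsilon\in(0,1]$. There is a randomized polynomial-time algorithm that, on every feasible instance of* Partition*, returns with high probability a partition into at most $k$ connected parts. Each part has weight in $[L/2,(3+\varepsilon)U]$, and the cut is $O(\log^4 n)\,\mathrm{OPT}$.*

The algorithm first deletes a cheap set of edges. We call the remaining components *atoms*. It then groups the atoms into districts, which adds nothing to the cut. Grouping fails if a few atoms enclose a large total weight of light components. To prevent this, we route nearly all the weight to $k$ fractional centers through connected sets with cheap boundaries, so that no vertex carries much more than $U$. We then cut along a sample of these sets.

> **Algorithm 1 (Contiguous Partition).**
> If $W\le U$, return $\{V\}$. Otherwise, for each decomposition tree $T$ and each guess $\Gamma$ (Section 3.1):
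>
> **Step 1.** Solve the fractional relaxation (Section 3.2).
>
> **Step 2.** Sample from the solution and form the atoms (Section 3.3).
>
> **Step 3.** Group the atoms into districts (Section 3.4).
>
> Discard the runs in which a step fails or the output violates the bounds on the number or weights of the parts. Return the cheapest remaining output.

We may assume that all weights are positive. Otherwise put $K=\lceil 8n/\varepsilon\rceil$ and replace $w(v),L,U,\varepsilon$ by $Kw(v)+1,\ KL,\ KU+n,\ \varepsilon/2$. Feasible partitions stay feasible. By integrality, the guarantee for the new instance implies the guarantee for the old one.

Throughout, we assume $W>U$, fix an optimal partition $D_1,\dots,D_k$, and set
$$\eta=\varepsilon/30,\qquad \xi=\eta/(2n^2).$$
Constants in $O(\cdot)$ may depend on $\varepsilon$. For a function $y$ on $V$ we write $y(S)=\sum_{v\in S}y(v)$.

### 3.1 Connected Sets with Small Boundary

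Let $T$ be a tree with edge capacities whose node set contains $V$. For $S\subseteq V$, let $\delta_T(S)$ be the least capacity leaving a node set $\hat S$ with $\hat S\cap V=S$.

**Fact A** (Räcke [17]). *In polynomial time one can list a probability distribution over such trees, each with $O(n)$ nodes, with the following property. For every $S\subseteq V$, each tree satisfies $\delta(S)\le\delta_T(S)$, and $\mathbb E\,\delta_T(S)\le\alpha\,\delta(S)$, where $\alpha=O(\log n)$.*

The algorithm tries every listed tree and every power of two $\Gamma$ between $1$ and $4\alpha\,c(E)$. By averaging, some choice satisfies
$$\sum_i\delta_T(D_i)\le\Gamma\le4\alpha\,\mathrm{OPT}. \tag{1}$$
We analyze this choice.

Given vertex penalties $y\ge0$, define the *length* of a set $S$ as $\ell(S)=y(S)+\eta\,\delta(S)$. Length is subadditive. The first lemma covers every set by members of a small family. It is essential that the logarithmic loss from the tree affects only the boundary and not the penalty.

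**Lemma 1.** *Given $y\ge0$, one can compute in polynomial time a family of $O(n^2)$ connected sets, called blocks, with the following property. Every $D\subseteq V$ is covered by blocks that meet $D$ and have total length at most $(1+2\eta)\,y(D)+3\,\delta_T(D)$.*

The proof is in Appendix A.

Let $B_0$ be a block and $\beta>0$. We say that $(B_0,\beta)$ *fits* $D$ if $D$ is covered by blocks that meet $D$, include $B_0$, and have total length at most $\beta$.

**Fact B** (Bateni, Hajiaghayi and Liaghat [4]). *Consider an $N$-node graph with nonnegative node costs and prizes, a root, and a budget $\beta$. In polynomial time one can find a tree that contains the root and costs at most $(1+\eta)\beta$. Its prize is at least $\Omega(\eta^2/\log N)$ times that of any tree that contains the root and costs at most $\beta$.*

**Lemma 2.** *There is an integer $M=O(\log^2n)$ for which the following holds. Given a block $B_0$, a budget $\beta\ge\ell(B_0)$ and prizes $\mu\ge0$ on $V$, one can compute in polynomial time at most $M/3$ connected sets. Each contains $B_0$ and has length at most $(1+\eta)\beta$. Their union $X$ satisfies $\mu(X)\ge(1-\xi)\mu(D)$ for every connected $D$ that $(B_0,\beta)$ fits.*

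*Proof.* Build an auxiliary graph with a node of cost $\ell(B)$ and prize $0$ for each block $B$, and a node of cost $0$ and prize $\mu(v)$ for each vertex $v$. Join each block to its vertices, and join two blocks if an edge of $G$ joins them. The root is $B_0$.

If $(B_0,\beta)$ fits a connected set $D$, then the covering blocks and the vertices of $D$ induce a connected subgraph of cost at most $\beta$ and prize $\mu(D)$. Apply Fact B, and let $S$ be the union of the blocks in the resulting tree. Then $S$ is connected in $G$, contains $B_0$ and every vertex node of the tree, and has length at most $(1+\eta)\beta$. Hence $\mu(S)\ge\gamma\,\mu(D)$ with $\gamma=\Omega(\eta^2/\log n)$.

Repeat this, each time setting the prizes in the current union $X$ to zero. Since $\mu(D\setminus X)\ge\mu(D)-\mu(X)$, each call multiplies a positive gap $\mu(D)-\mu(X)$ by at most $1-\gamma$. So $\lceil\gamma^{-1}\ln(1/\xi)\rceil$ calls suffice. ∎

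### 3.2 A Fractional Relaxation of Contiguity

The union $X$ in Lemma 2 may have polylogarithmically more penalty than $D$. Using $X$ as a district would put this loss into the balance. We therefore keep the sets separate and charge each one only for the weight it carries.

A *fan* $\sigma$ consists of at most $M$ connected sets $S_1,S_2,\dots$ with a common vertex, called its *routes*, and functions $\nu_j\ge0$ supported on $S_j$. Writing $\nu_\sigma=\sum_j\nu_j$, we require
$$\nu_\sigma(v)\le w(v)\ \text{ for all } v,\qquad (1-\eta)L\le\nu_\sigma(V)\le U .$$
The *load* of $\sigma$ on a vertex $u$ and the *cost* of $\sigma$ are
$$f_\sigma(u)=\sum_{j:\,u\in S_j}\nu_j(V),\qquad c_\sigma=\sum_j\delta(S_j).$$

**Lemma 3.** *In polynomial time one can compute polynomially many fans and numbers $x_\sigma\ge0$ with $\sum_\sigma x_\sigma=k$ such that*
$$\sum_\sigma x_\sigma\nu_\sigma(v)\ge w(v)-2\eta U/n\quad\text{for all }v, \tag{2}$$
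$$\sum_\sigma x_\sigma f_\sigma(u)\le(1+10\eta)U\quad\text{for all }u, \tag{3}$$
$$\sum_\sigma x_\sigma c_\sigma\le 2M\Gamma/\eta^3 . \tag{4}$$

The proof is in Appendix A. It uses multiplicative weights, with Lemma 2 as the oracle.

### 3.3 Sampling the Cut

Draw $N=O(k\log n)$ fans independently, choosing $\sigma$ with probability $x_\sigma/k$. The value of $N$ is fixed in the proof below. Let $F$ be the set of edges that leave some route of a sampled fan. The *atoms* are the components of $(V,E\setminus F)$, so every sampled route is a union of atoms. By (1) and (4),
$$\mathbb E\,c(F)\le\frac Nk\cdot\frac{2M\Gamma}{\eta^3}=O(\log^4n)\,\mathrm{OPT}. \tag{5}$$

For $Z\subseteq V$, let $\nu^Z_\sigma$ be the sum of the $\nu_j$ over the routes $S_j$ of $\sigma$ that avoid $Z$. Put
$$b_\sigma(Z)=\nu_\sigma^Z(V),\qquad \mathrm{lost}(Z)=\sum_\sigma x_\sigma\bigl(\nu_\sigma(V)-b_\sigma(Z)\bigr).$$
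Sums over $\sigma$ always range over the whole fractional solution. By (3),
$$\mathrm{lost}(Z)\le(1+10\eta)U|Z|. \tag{6}$$

Fix one representative vertex in each atom. For a set $H$ of atoms, $b_\sigma(H)$ and $\mathrm{lost}(H)$ refer to the set of its representatives. Thus $b_\sigma(H)$ is nonincreasing in $H$. Let $\mathrm{light}_s(H)$ be the total weight of the components of weight less than $s$ that remain when the atoms of $H$ are deleted from $G$.

**Lemma 4.** *With probability at least $3/4$, every nonempty set $H$ of atoms and every $s\in(0,U]$ satisfy*
$$w(H)+\mathrm{light}_s(H)\le \mathrm{lost}(H)+\sum_{\sigma:\,b_\sigma(H)<s}x_\sigma b_\sigma(H)+3\eta U|H|. \tag{7}$$

The error in (7) is proportional to $|H|$ rather than to $k$. This is what later keeps the number of parts at most $k$.

*Proof.* Fix a nonempty $Z\subseteq V$ and a value $s$ before sampling. Call $\sigma$ *good* if $b_\sigma(Z)\ge s$. Define
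$$g=\sum_{\sigma\text{ good}}x_\sigma\nu^Z_\sigma,\qquad \Delta=\sum_v\bigl(w(v)-g(v)\bigr)_+ .$$
By (2),
$$\Delta\le2\eta U+\mathrm{lost}(Z)+\sum_{\sigma:\,b_\sigma(Z)<s}x_\sigma b_\sigma(Z). \tag{8}$$
Let $X$ be the union of the supports of $\nu_\sigma^Z$ over the good fans sampled so far, and let $e=w(V\setminus X)-\Delta$. We show that $e$ is likely to fall to at most $\eta U|Z|$.

For the next sample $\sigma$, put $\zeta=\nu_\sigma^Z(V\setminus X)$ if $\sigma$ is good, and $\zeta=0$ otherwise. Then $e$ drops by at least $\zeta$, and $0\le\zeta\le U$. Conditionally on the past, $\mathbb E\,\zeta=g(V\setminus X)/k\ge e/k$. Since $\exp(-t)\le1-t/2$ on $[0,1]$, whenever $e>a>0$ we have
$$\mathbb E\exp(-\zeta/U)\le\exp\bigl(-a/(2kU)\bigr).$$

Let $J=\lceil\log_2(k/\eta)\rceil$ and $a_j=2^j\eta U|Z|$. Initially $e\le W\le kU\le a_J$. Divide the samples into phases $j=J-1,\dots,0$, where phase $j$ has
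$$N_j=\bigl\lceil 2k\bigl(1+\Lambda/(\eta2^j)\bigr)\bigr\rceil$$
samples and $\Lambda$ is chosen below. Suppose phase $j$ starts with $e\le2a_j$. If it ends with $e>a_j$, then $e>a_j$ throughout, and the values $\zeta$ in the phase sum to less than $a_j$. By Markov's inequality, this has probability at most
$$\exp\Bigl(\frac{a_j}U-\frac{N_ja_j}{2kU}\Bigr)\le\exp(-\Lambda|Z|).$$
So at the end $e\le\eta U|Z|$, except with probability $J\exp(-\Lambda|Z|)$.

There are at most $n^z$ sets $Z$ of size $z$. For each $Z$, only polynomially many families of good fans arise as $s$ varies. Hence some $\Lambda=O(\log n)$ makes the total failure probability at most $1/4$. This gives $N=\sum_jN_j=O(k\log n)$.

Now let $Z$ be the set of representatives of $H$. A sampled route that avoids $Z$ avoids every atom of $H$, because it is a union of atoms. In a sampled good fan, the routes that avoid $Z$ share a vertex, so their union is connected. It has weight at least $s$. Therefore no vertex of $X$ lies in $H$ or in a component counted by $\mathrm{light}_s(H)$. The left side of (7) is thus at most $w(V\setminus X)\le\Delta+\eta U|Z|$, and (8) finishes the proof. ∎

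### 3.4 Grouping Atoms into Districts

**Fact C** (Casel et al. [5]). *Consider a connected graph with positive integer vertex weights of total at least $\lambda\in\mathbb N$. In polynomial time one can partition its vertices into a set $H$ of heads and two families $\mathcal Q,\mathcal R$ of connected sets, and find a map $o:\mathcal Q\to H$, such that:*

- *each $Q\in\mathcal Q$ has $w(Q)<\lambda$, and its neighborhood satisfies $o(Q)\in N(Q)\subseteq H$;*
- *each head $h$, together with the sets in $o^{-1}(h)$, has weight at least $\lambda$;*
- *each $R\in\mathcal R$ has $\lambda\le w(R)\le3\lambda$.*

**Fact D** (Shmoys and Tardos [19]). *Consider a fractional assignment of jobs to machines, with a size and a cost for each job–machine pair. In polynomial time it can be rounded to an integral assignment that uses only pairs in its support and has no greater cost. The load of each machine increases by at most the largest size in the support.*

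**Lemma 5.** *Suppose (7) holds for all nonempty $H$ and all $s\in(0,U]$. Then in polynomial time the atoms can be grouped into at most $k$ connected parts with weights in $[L/2,(3+\varepsilon)U]$.*

*Proof.* Contract the atoms in $G$ and apply Fact C with $\lambda=U$. Put $\kappa=(2+30\eta)U=(2+\varepsilon)U$. Applying (6) and (7) to a single atom and a sufficiently small $s$ shows that every atom has weight at most $(1+13\eta)U\le\kappa$.

**A fractional assignment.** Let each $Q\in\mathcal Q$ send up to $w(Q)$ units of flow to its neighboring heads, where head $h$ has capacity $\kappa-w(h)$. Process the sets $Q$ in order of increasing weight, augmenting to a maximum flow each time. Augmenting never decreases the amount that an earlier set sends. Hence, for every $s$, the sets lighter than $s$ send as much in total as they possibly can.

Let $r(Q)$ be the unsent weight of $Q$. For $0<s\le U$, let $d(s)=\sum_{Q:\,w(Q)<s}r(Q)$. By max-flow min-cut, $d(s)$ is the maximum over $H'\subseteq H$ of
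$$\phi_s(H')=\sum_{Q:\ w(Q)<s,\ N(Q)\subseteq H'}w(Q)+w(H')-\kappa|H'| .$$

The function $\phi_s$ is supermodular, so it has a largest maximizer $H_s$. For $s<t$, the difference $\phi_t-\phi_s$ is nondecreasing in $H'$. Therefore
$$\phi_t(H_s\cup H_t)-\phi_t(H_t)\ge\phi_s(H_s\cup H_t)-\phi_s(H_t)\ge\phi_s(H_s)-\phi_s(H_s\cap H_t)\ge0,$$
which gives $H_s\subseteq H_t$. Write $H^*=H_U$.

A set $Q$ with $N(Q)\subseteq H_s$ is a component of the graph without $H_s$. So
$$d(s)\le w(H_s)+\mathrm{light}_s(H_s)-\kappa|H_s|. \tag{9}$$
By (6) and (7), this gives
$$d(s)\le\sum_{\sigma:\,b_\sigma(H_s)<s}x_\sigma b_\sigma(H_s). \tag{10}$$
Inequality (10) also holds when $H_s=\emptyset$, since then $d(s)=0$.

**Sets lighter than $L/2$ are fully assigned.** Suppose $L>0$ and $H'=H_{L/2}$ is nonempty. If $b_\sigma(H')<L/2$, then
$$\nu_\sigma(V)-b_\sigma(H')>(1/2-\eta)L>(1-2\eta)\,b_\sigma(H').$$
So for $s=L/2$ the right side of (7) is at most
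$$\Bigl(1+\frac1{1-2\eta}\Bigr)(1+10\eta)U|H'|+3\eta U|H'|\le\kappa|H'|,$$
where we used $\eta\le1/30$. By (9), $d(L/2)=0$.

**Counting the parts.** The fractional number of unassigned sets is
$$m=\sum_{Q\in\mathcal Q}\frac{r(Q)}{w(Q)}=\frac{d(U)}U+\int_0^U\frac{d(s)}{s^2}\,ds .$$
We claim that $|\mathcal R|+|H|+m\le k$.

Consider the sets in $\mathcal R$, and each head $h\notin H^*$ together with $o^{-1}(h)$. These sets are disjoint, and each has weight at least $U$. They avoid $H^*$ and every $Q$ with $N(Q)\subseteq H^*$, whose combined weight is $d(U)+\kappa|H^*|$. Hence
$$U\bigl(|\mathcal R|+|H|-|H^*|\bigr)\le W-d(U)-\kappa|H^*|,$$
and so
$$|\mathcal R|+|H|+m\le\frac WU+\int_0^U\frac{d(s)}{s^2}\,ds-(1+30\eta)|H^*|. \tag{11}$$

If $H^*=\emptyset$, then $d$ vanishes, and the right side is $W/U\le k$. Otherwise (2) and (6) give
$$W\le\sum_\sigma x_\sigma b_\sigma(H^*)+(1+12\eta)U|H^*| .$$
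Let $I_\sigma=\{s\in(0,U]:b_\sigma(H_s)<s\}$. Combining the last inequality with (10) and (11) yields
$$|\mathcal R|+|H|+m\le\sum_\sigma x_\sigma\left(\frac{b_\sigma(H^*)}U+\int_{I_\sigma}\frac{b_\sigma(H_s)}{s^2}\,ds\right).$$

We show that each bracket is at most $1$. This is clear if $I_\sigma$ is empty. Otherwise let $s_0=\inf I_\sigma$. Since $b_\sigma(H_s)$ is nonincreasing in $s$, we have $U\in I_\sigma$ and $b_\sigma(H_s)\le s_0$ for all $s\in I_\sigma$. So the bracket is $0$ if $s_0=0$, and otherwise it is at most
$$\frac{s_0}U+s_0\Bigl(\frac1{s_0}-\frac1U\Bigr)=1 .$$
Since $\sum_\sigma x_\sigma=k$, the claim follows.

**Rounding.** Apply Fact D with the sets $Q$ as jobs. The machines are the heads, where $Q$ has size $w(Q)$ and cost $0$, and one extra machine, where every job has size $0$ and cost $1$. The fraction $r(Q)/w(Q)$ of $Q$ is placed on the extra machine.

After rounding, at most $m$ sets are on the extra machine. Each has weight between $L/2$ and $U$, and we make it a part by itself. Each head forms a connected part together with its assigned sets, of weight at most $\kappa+U=(3+\varepsilon)U$. Adding the sets in $\mathcal R$ gives at most $k$ parts in all.

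Only the part of a head $h$ can be lighter than $L/2$. If it is, some $Q\in o^{-1}(h)$ is not in that part, and we move $Q$ there. The part of $h$ then has weight less than $L/2+U$. All parts remain connected, and their number does not increase. A set that is with its head $o(Q)$ is never moved, so there are at most $|\mathcal Q|$ moves. When no move remains, all bounds hold. ∎

### 3.5 Completing the Analysis

*Proof of Theorem 1.* If $W\le U$, the single part $V$ meets all requirements. Otherwise consider a run that satisfies (1). By Lemma 4, (5) and Markov's inequality, with probability at least $1/2$ both (7) holds and $c(F)=O(\log^4n)\,\mathrm{OPT}$. Lemma 5 then gives the required parts. They are unions of atoms, so every cut edge is in $F$. Independent repetition amplifies the success probability. ∎

**Corollary 2.** *Fix $\varepsilon\in(0,1]$. On every feasible instance, a randomized polynomial-time algorithm finds with high probability exactly $k$ connected parts, each of weight at most $(3+\varepsilon)U$, with cut $O(\log^4n)\,\mathrm{OPT}$.*

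*Proof.* Start from the partition of Theorem 1. While there are $i<k$ parts, find the cheapest cut inside any one part and split that part along it. Both sides are connected, because costs are positive.

At most $i$ of the sets $D_1,\dots,D_k$ are unions of current parts. So at least $k-i$ of them split a current part, and one of these has $\delta(D_j)\le2\,\mathrm{OPT}/(k-i)$. The splits therefore add at most $2(1+\ln k)\,\mathrm{OPT}$ in total. ∎

## 4 Limits of Approximation

Part (a) below follows directly from a theorem of Dyer and Frieze. Part (b) is a reduction from set cover, in the spirit of the hardness proof of Duan and Xu [11] for connectivity-preserving cuts.

**Theorem 3.** *Assume $\mathrm P\ne\mathrm{NP}$. Consider deterministic polynomial-time algorithms that, on feasible instances with $L=U$, return at most $k$ connected parts of weight at most $\tau U$.*

*(a) No such algorithm exists for $\tau<4/3$, even on planar graphs with unit weights.*

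*(b) For every constant $\tau\ge1$ there is $a>0$ such that no such algorithm always achieves cut at most $(a\log n)\,\mathrm{OPT}$.*

*Proof.* (a) It is NP-complete to decide whether a planar graph can be partitioned into connected sets of three vertices [12]. Take $U=3$ and $k=n/3$. Any output with $\tau<4/3$ is such a partition.

(b) We may take $\tau$ to be an integer. Consider a set cover instance with $U\ge2$ elements and optimum $t^*$. Form a gadget with one vertex of weight $1$ per element, one vertex of weight $0$ per set, and a root of weight $0$. Join each set vertex to its elements and to the root by edges of cost $1$, and let $m$ be the number of these edges. Take $q=4\tau U$ copies of the gadget. Add a hub $z$ of weight $U$, joined to every set vertex by an edge of cost $m$. Let $k=q+1$ and $L=U$.

In each copy, make a part from the root, the elements and an optimal cover. Put all other vertices with $z$. This partition is feasible, so $\mathrm{OPT}\le qm(t^*+1)\le2qmt^*$.

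Now consider an output of cut at most $\rho\,\mathrm{OPT}$. Call a copy *spoiled* if one of its elements is in the part of $z$. At most $\tau U$ copies are spoiled. There are at most $q$ other parts, each lies inside one copy, and each unspoiled copy contains at least one of them. Hence at most $\tau U$ unspoiled copies contain two or more parts.

So in at least $q/2$ copies, a single part that avoids $z$ contains all the elements. This part is connected, so its set vertices form a cover, and each of them has a cut edge of cost $m$. The smallest of these covers has size $t$ with $(q/2)\,mt\le2\rho qmt^*$, that is, $t\le4\rho t^*$. Set cover is NP-hard to approximate within a constant times the logarithm of the instance size [18], and the reduction has polynomial size. ∎

In this construction, a partition that ignores contiguity can use the elements of each copy as a part and cut no edge at $z$. Raising the cost of those edges makes the ratio between the contiguous and the non-contiguous optimum arbitrarily large.

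## 5 Conclusion

On every weighted graph, contiguity can be guaranteed together with a polylogarithmic approximation of the cut, at a constant-factor loss in balance. Losses of both kinds are necessary. It remains open to close the gap between $\log n$ and $\log^4n$, and to obtain exactly $k$ parts that all have weight $\Omega(L)$ and $O(U)$ with a polylogarithmic guarantee on the cut.

## Appendix A: Omitted Proofs

### Proof of Lemma 1

Root $T$, and put $y=0$ on the nodes outside $V$. Let $c_t$ be the capacity of the edge from $t$ to its parent, with $c_t=0$ at the root. For a node set $P$, let $\mathrm{cap}(P)$ be the capacity leaving $P$. Working upward from the leaves, define
$$a_t=y(t)+\sum_{s\text{ child of }t}m_s,\qquad m_t=\begin{cases}c_t&\text{if }2c_t\le a_t,\\ a_t&\text{otherwise.}\end{cases}$$
Call $t$ *detached* in the first case. In both cases $m_t\le2c_t$.

Let $R_t$ consist of $t$ and the descendants that can be reached from $t$ without entering a detached node. By induction, $a_t$ equals $y(R_t)$ plus the sum of $c_s$ over the detached nodes $s$ whose parent is in $R_t$. Thus
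$$\mathrm{cap}(R_t)=c_t+a_t-y(R_t).$$

The blocks are the components of the graphs $G[R_t\cap V]$, over all $t$. The blocks from $R_t$ have total penalty $y(R_t)$. By Fact A, their total boundary is $\delta(R_t\cap V)\le\mathrm{cap}(R_t)$.

Given $D$, choose a node set $\hat D$ that attains $\delta_T(D)$. Let $P$ be a component of $T[\hat D]$ with top node $t$, and let $Z$ consist of $t$ and the detached nodes of $P$. The sets $R_z$ with $z\in Z$ are disjoint and cover $P$. Put
$$d=\sum_{z\in Z\setminus\{t\}}c_z,\qquad h=\sum_{s\notin P,\ \mathrm{parent}(s)\in P}m_s\le2\bigl(\mathrm{cap}(P)-c_t\bigr).$$
Expanding the recursion inside $P$ gives
$$\sum_{z\in Z}a_z=y(P)+d+h .$$
The nodes of $Z\setminus\{t\}$ are detached, so $2d\le\sum_z a_z$, and hence $d\le y(P)+h$. Each of these nodes has its parent in some $R_z$ with $z\in Z$. Therefore
$$\sum_z y(R_z)\le\sum_za_z-d=y(P)+h\le y(P)+2\,\mathrm{cap}(P).$$
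Since $\sum_zy(R_z)\ge y(P)$, we also have
$$\sum_z\mathrm{cap}(R_z)\le c_t+2d+h\le c_t+2y(P)+3h\le2y(P)+6\,\mathrm{cap}(P).$$

Sum over the components $P$, and discard the blocks that miss $D$. The remaining blocks cover $D$ and have total length at most $(1+2\eta)y(D)+(2+6\eta)\delta_T(D)$. Since $6\eta\le1$, the lemma follows. ∎

### Proof of Lemma 3

Put $Y=\Gamma/\eta$ and $C=MY/\eta^2=M\Gamma/\eta^3$. For a fan $\sigma$ and vertices $u,v$, define
$$A_v(\sigma)=\frac{w(v)-k\nu_\sigma(v)}U,\qquad E_u(\sigma)=\frac{kf_\sigma(u)}U-(1+9\eta),\qquad E_0(\sigma)=\frac{kc_\sigma}C-(1+9\eta).$$

We construct a polynomial-time oracle. It receives nonnegative multipliers $p_v,q_u,q_0$ with total $1$. It returns a fan on which all $2n+1$ functions are $O(k)$ in absolute value and
$$\Phi(\sigma):=\sum_vp_vA_v(\sigma)+\sum_uq_uE_u(\sigma)+q_0E_0(\sigma)\le\eta/n. \tag{12}$$
Given such an oracle, the multiplicative weights method [2] makes $O(k^2n^2\eta^{-2}\log n)$ calls and produces a distribution over fans under which each function has mean at most $2\eta/n$. Multiplying this distribution by $k$ gives (2), (3) and (4).

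**Candidates.** Let $\bar q=q_0+\sum_uq_u$. Set $y(u)=Yq_u/\bar q$, or $y=0$ if $\bar q=0$. Then $y(V)\le Y$. Compute the blocks for $y$.

Consider each block $B_0$, each multiple $\beta$ of $\eta Y/k$ with $\ell(B_0)\le\beta\le2Y$, and each multiple $\theta$ of $\xi$ in $[0,1+\xi]$. Apply Lemma 2 with the prizes
$$\mu_\theta(v)=w(v)\,(p_v-\theta)_+$$
to obtain a union $X_\theta$. Apply it with the prizes $w$ to obtain a union $X_*$.

Form a candidate whose routes are the sets making up $X_\theta$, $X_{\theta-\xi}$ and $X_*$, omitting $X_{\theta-\xi}$ when $\theta=0$. There are at most $M$ routes, and all contain $B_0$. Let $X$ be their union. Choose $\nu$ with $0\le\nu\le w$, supported on $X$ and of total mass $\min\{U,w(X)\}$, to maximize $p\cdot\nu=\sum_vp_v\nu(v)$. This is a fractional knapsack problem. Assign each $\nu(v)$ to one route that contains $v$.

Keep the candidates of mass at least $(1-\eta)L$, which are fans, and return one that minimizes $\Phi$.

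Every route has length at most $(1+\eta)\beta$. Hence
$$\frac1U\sum_uq_uf_\sigma(u)\le\frac{\bar q}{Y}(1+\eta)\beta,\qquad \frac{c_\sigma}C\le\frac{M(1+\eta)\beta}{\eta C}=\frac{\eta(1+\eta)\beta}Y. \tag{13}$$
The second inequality, together with $w(v)\le U$ and $f_\sigma(u)\le U$, gives the $O(k)$ bound. It remains to prove (12).

**One candidate for each optimal part.** By Lemma 1, each $D_i$ is fitted by a pair $(B_i,\beta_i)$, where $\beta_i$ is a multiple of $\eta Y/k$ and
$$\beta_i\le(1+2\eta)y(D_i)+3\delta_T(D_i)+\eta Y/k .$$
By (1), $\sum_i\beta_i\le(1+6\eta)Y$. In particular, the oracle tries this pair.

Fix $i$ and use $(B_i,\beta_i)$. Since $w(X_*)\ge(1-\xi)w(D_i)\ge(1-\eta)L$, all candidates for this pair are kept. Write $\pi_i=\sum_{v\in D_i}p_vw(v)$. For every $\theta$ we have $\mu_\theta(D_i)\le U$ and $\pi_i\le\theta U+\mu_\theta(D_i)$. Lemma 2 then gives
$$\theta U+\mu_\theta(X_\theta)\ge\pi_i-\xi U. \tag{14}$$

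Let $X_\theta^+=\{v\in X_\theta:p_v>\theta\}$. Take the smallest $\theta$ with $w(X_\theta^+)\le U$. It exists because $X_\theta^+$ is empty for $\theta\ge1$.

- If $\theta=0$, taking all the weight of $X_0^+$ gives value $\mu_0(X_0)$.
- If $\theta>0$, then $w(X_{\theta-\xi}^+)>U$. Take all the weight of $X_\theta^+$, and fill up to mass exactly $U$ from $X_{\theta-\xi}^+$. This gives value at least $(\theta-\xi)U+\mu_\theta(X_\theta)$.

In both cases, (14) shows that the candidate $\sigma_i$ for this $\theta$ satisfies
$$p\cdot\nu_{\sigma_i}\ge\pi_i-2\xi U .$$

**Averaging.** The sets $D_i$ partition $V$, so $\sum_i\pi_i=\sum_vp_vw(v)$. Using (13),
$$\frac1k\sum_{i=1}^k\Phi(\sigma_i)\le2k\xi+\bar q\left((1+\eta)^2\,\frac{\sum_i\beta_i}{Y}-(1+9\eta)\right).$$
For $\eta\le1/30$ we have $(1+\eta)^2(1+6\eta)\le1+9\eta$. Also $2k\xi\le\eta/n$, since $k\le n$. So some candidate satisfies (12). ∎
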